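\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{alphatheorem}{Theorem}
\renewcommand{\thealphatheorem}{\Alph{alphatheorem}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Tighter election schedules make single-party sweeps more likely in a polarized society with reversible monotone dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Dubey and Sahi proved that merging polling dates makes it more likely that one party wins every election, provided that the society is polarized, the electoral rules are monotone, and turnout is independent across voters and across dates. We allow both kinds of dependence. Voters respond to independent stationary factors, each of which may reach many of them. A factor is either a finite reversible monotone Markov chain that jumps between comparable states, or is redrawn on each date from the stationary law of such a chain.

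For monotone rules in a polarized society of this kind, every party's sweep probability weakly rises when the schedule is \emph{tightened}: among ballots that share a factor, no lag grows, and lags within an election are kept. Elections may be reordered or interleaved. This contains the theorem of Dubey and Sahi, and no weaker condition on the schedules works for all such societies. If, in addition, the new schedule holds the elections one after another and no lag shrinks by a factor of more than $K$, then a party's sweep probability $S$ rises to at most $S^{1/K}$. This bound is sharp.

The main tool is an analogue of Slepian's inequality for these chains, indexed by trees.

\medskip
\noindent\textbf{MSC Classification:} 60E15, 60J27, 91B12. \quad \textbf{JEL Classification:} D72

\noindent\textbf{Keywords:} Election timing, single-party sweeps, FKG inequality, tree-indexed Markov chains.

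\section{Introduction}

An election calendar can change who governs without changing anyone's political views. The point is of practical interest in India, where the ``One Nation, One Election'' proposal would bring the national and state polls together, and in the United States, where some elections share the presidential polling day and others do not.

Dubey and Sahi \cite{DS} isolated a statistical mechanism for this. Suppose that each voter is loyal to one party, and tosses a fresh coin on each polling date to decide whether to turn out. They showed that merging dates then raises, for every party, the probability of a \emph{sweep}, that is, of winning all the elections. This holds even when an election is polled in several phases.

They describe the independence of the coins as central to their analysis, and point out that their argument does not extend to shocks occurring between polling dates. Independence is a strong assumption. Voters influence one another, respond to the same news, and keep their moods for a while. With independent coins, two elections a week apart are no more alike than two elections five years apart.

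In this paper we allow voters to interact and moods to persist. Merging dates is then no longer the right notion, and it can even make a sweep less likely. What matters is the distance between dates.

\smallskip
\emph{In the model below we determine exactly which changes of schedule are guaranteed to favor a sweep, and we give a sharp bound on the size of the effect.}

\subsection{Main results}\label{sec:main}

Let $H$ be a finite set of voters and $L=\{1,\dots,n\}$ a set of elections. A \emph{slot} is a pair $i=(h,l)\in H\times L$, and a \emph{schedule} $t$ assigns a date $t_i\in\R$ to each slot. In each slot the voter either abstains or votes for one of the parties she is willing to support. The actions in an election determine each party's probability of winning it, and any lotteries used in different elections are independent. We keep the two conditions of \cite{DS}.
\begin{itemize}
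\item[(a)] No election has two winners.
\item[(b)] If an abstention is replaced by a vote for some party, then that party's win probability does not fall, and no other party's rises.
\end{itemize}

Consider an irreducible continuous-time Markov chain on a finite partially ordered set $\Omega$, with jump rates $q(x,y)$, generator $Q$, transition matrices $P_a=e^{aQ}$ and stationary law $\mu$. We call it \emph{admissible} if
\begin{itemize}
\item[(R)] it is reversible: $\mu(x)q(x,y)=\mu(y)q(y,x)$;
\item[(M)] it is monotone: each $P_a$ maps increasing\footnote{The words ``increasing'', ``decreasing'' and ``more likely'' allow equality, unless we say ``strictly''.} functions to increasing functions;
\item[(J)] it jumps only between comparable states.
\end{itemize}
Every irreducible chain on $\{0<1\}$ is admissible. So is the heat-bath dynamics of any strictly positive measure on $\{0,1\}^V$ satisfying the FKG lattice condition, such as a ferromagnetic Ising model on a social network (Section \ref{sec:turnout}).

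Behavior is driven by finitely many independent \emph{factors}. Factor $c$ is a process $(X^c(a))_{a\in\R}$ that \emph{reaches} a nonempty set $H_c\subseteq H$ of voters; these sets may overlap. A \emph{persistent} factor is a stationary admissible chain. A \emph{memoryless} factor is drawn independently on each date from the stationary law of an admissible chain. The action in slot $i=(h,l)$ is a function $b_i$ of the states, on date $t_i$, of the factors that reach $h$. The functions $b_i$ do not depend on the schedule.

A party $s$ orders the actions by
\[
\text{a vote for a rival}\;<\;\text{abstention}\;<\;\text{a vote for }s,
\]
with votes for different rivals incomparable. We call the society \emph{polarized} if, for each party and each factor, either all the $b_i$ are increasing in that factor or all are decreasing in it. This holds, for instance, if each voter has a preferred party and each factor encourages turnout among some of the supporters of one party. The model of \cite{DS} is the case of one memoryless coin per voter.

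First consider a country that holds each election $l$ on a single date $t_l$.

\begin{alphatheorem}\label{ThA}
In a polarized society, if $|t'_k-t'_l|\le|t_k-t_l|$ for all elections $k,l$, then every party is more likely to sweep under $t'$ than under $t$.
\end{alphatheorem}

The order of the elections may change. For example, they may be moved from months $(0,6,12)$ to months $(0,6,3)$.

Next consider a country with staggered polling, so that $t$ is arbitrary. For slots $i,j\in H_c\times L$, define the \emph{lag} seen by factor $c$ to be
\[
d_c(i,j)=\begin{cases}|t_i-t_j|&\text{if $c$ is persistent,}\\ \mathbf 1\{t_i\ne t_j\}&\text{if $c$ is memoryless.}\end{cases}
\]
Write $d'_c$ for the lags of $t'$. We say that $t'$ is \emph{tighter} than $t$ if $d'_c(i,j)\le d_c(i,j)$ for all such $c,i,j$, with equality when $i$ and $j$ belong to the same election. For a given party, let $W_l$ be the indicator that it wins election $l$.

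\begin{alphatheorem}\label{ThB}
In a polarized society, a tighter schedule makes a sweep more likely for every party. More generally, it increases $\E\,\varphi(W_1,\dots,W_n)$ for every party and every supermodular function $\varphi:\{0,1\}^n\to\R$.
\end{alphatheorem}

Supermodular means that $\varphi(x\vee y)+\varphi(x\wedge y)\ge\varphi(x)+\varphi(y)$. Examples are the product of the $W_l$, which indicates a sweep, and every convex function of the number of wins. Theorem \ref{ThB} contains Theorem \ref{ThA}. With one memoryless coin per voter, the equality requirement is vacuous and ``tighter'' means exactly ``coarser'' in the sense of \cite{DS}. So Theorem \ref{ThB} also contains the main result \cite[Theorem C]{DS}.

The condition on the schedules is exact. For chains that move one step at a time, so is the condition on the dynamics.

\begin{alphatheorem}\label{ThC}
\begin{itemize}
\item[(i)] Fix the sets $H_c$ and the type of each factor. If $t'$ is not tighter than $t$, then in some polarized society with these data a sweep is strictly less likely under $t'$ than under $t$.
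\item[(ii)] Let $X$ be a stationary irreducible chain on a finite partially ordered set, with $q(x,y)>0$ exactly when one of $x,y$ covers the other. Suppose that $X$ violates \textup{(R)} or \textup{(M)}. Then there is a society with $X$ as its only factor, satisfying all our other assumptions, in which some tighter schedule makes a sweep strictly less likely.
\end{itemize}
\end{alphatheorem}

Finally we ask how large the effect can be. Let $t'$ be tighter than $t$, and let $K\ge1$. Call a set $M$ of elections a \emph{$K$-series} if $d_c\le Kd'_c$ on the slots of $M$ for every $c$, and the elections of $M$ can be listed so that under $t'$, within every $H_c$, each ends strictly before the next begins. A single election is always a $1$-series.

\begin{alphatheorem}\label{ThD}
In a polarized society, let $S$ and $S'$ be a party's sweep probabilities under a schedule $t$ and a tighter schedule $t'$. Suppose that $L$ is partitioned into sets $M_1,\dots,M_r$, where $M_j$ is a $K_j$-series, and put $\kappa=K_1+\dots+K_r$. Then
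\[
S\le S'\le S^{1/\kappa}.
\]
For all $K_1,\dots,K_r\ge1$ and $0<\sigma<1$, there are such examples with $(S,S')$ arbitrarily close to $(\sigma^\kappa,\sigma)$.
\end{alphatheorem}

Thus halving all the intervals between single-date elections held on distinct dates can raise a party's sweep probability from $1\%$ to at most $10\%$, however many elections there are.

Theorem \ref{ThB} will be deduced from Theorem \ref{ThE}, which compares an admissible chain on two different trees. We need trees although calendars are linear, because we pass from one calendar to the other by folding, and the intermediate stages branch. Theorem \ref{ThD} also uses Theorem \ref{ThF}, an inequality for reversible chains that requires no order.

\subsection{Structure of the paper}

Section \ref{sec:proofs} contains Theorems \ref{ThE} and \ref{ThF} and all the proofs. Section \ref{sec:turnout} describes the voter behavior that the model does and does not cover. Section \ref{sec:earlier} relates our inequalities to earlier work, Section \ref{sec:systems} concerns electoral systems, and Section \ref{sec:countries} returns to the United States and India.

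\section{Proofs}\label{sec:proofs}

Fix an admissible chain on $\Omega$ and a nonempty finite set $I$.

\begin{definition}
A \emph{marked tree} is a finite tree $T$ with positive edge lengths $a(uv)$, together with a map $\tau$ from $I$ to its vertices. We write $d_T(i,j)$ for the distance from $\tau(i)$ to $\tau(j)$. For $\Phi:\Omega^I\to\R$ we put $E(T,\Phi)=\E\,\Phi\big((X_{\tau(i)})_{i\in I}\big)$, where the states $X_v$ at the vertices have the joint law
\[
\prod_{v}\mu(x_v)\prod_{\text{edges }uv}\frac{P_{a(uv)}(x_u,x_v)}{\mu(x_v)}.
\]
\end{definition}

By (R), the edge terms are symmetric in $u$ and $v$. So we may sample this law by choosing any vertex as root, drawing its state from $\mu$, and running the chain outward, independently along different branches. Subdividing an edge, or deleting an unmarked leaf, changes neither $d_T$ nor $E(T,\Phi)$.

\begin{definition}
A function $\Psi$ of two variables in partially ordered sets has \emph{increasing differences} if
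\[
\Psi(y',z')-\Psi(y',z)-\Psi(y,z')+\Psi(y,z)\ge0\qquad\text{whenever } y\le y',\ z\le z'.
\]
A function on $\Omega^I$ has \emph{increasing differences in $(i,j)$} if this holds in the coordinates $i$ and $j$ for all values of the other coordinates.
\end{definition}

We use two elementary facts. First, if $A,B\subseteq I$ are disjoint and $\Phi$ has increasing differences in every pair in $A\times B$, then it has increasing differences in $(x_A,x_B)\in\Omega^A\times\Omega^B$. To see this, raise the coordinates one at a time and telescope. Second, the property is preserved when we apply, in either variable, a Markov kernel that preserves increasing functions. Indeed, it says that $\Psi(\cdot,z')-\Psi(\cdot,z)$ is increasing for $z\le z'$, and it is symmetric in the two variables.

\begin{alphatheorem}\label{ThE}
For an admissible chain, let $T,T'$ be marked trees with $d_{T'}\le d_T$. Suppose that $\Phi:\Omega^I\to\R$ has increasing differences in every pair $(i,j)$ with $d_{T'}(i,j)<d_T(i,j)$. Then $E(T',\Phi)\ge E(T,\Phi)$.
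\end{alphatheorem}

The proof rests on three lemmas. For $\Psi(y,z)=f(y)g(z)$, the first is a case of Harris's theorem \cite{Harris77}, and we adapt the usual semigroup proof (see \cite[Chapter II]{Liggett}).

\begin{lemma}\label{lem:two}
If $\Psi:\Omega^2\to\R$ has increasing differences, then for all $x\in\Omega$ and $a\ge0$,
\[
\sum_yP_a(x,y)\Psi(y,y)\ge\sum_{y,z}P_a(x,y)P_a(x,z)\Psi(y,z).
\]
\end{lemma}

\begin{proof}
Put $\Psi_s=(P_s\otimes P_s)\Psi$ and $\psi_s(y)=\Psi_s(y,y)$. By (M), $\Psi_s$ has increasing differences. Hence, by (J),
\[
(Q\psi_s-\partial_s\psi_s)(y)=\sum_{z\ne y}q(y,z)\big[\Psi_s(z,z)-\Psi_s(z,y)-\Psi_s(y,z)+\Psi_s(y,y)\big]\ge0.
\]
It follows that $\partial_s(P_{a-s}\psi_s)=-P_{a-s}(Q\psi_s-\partial_s\psi_s)\le0$ for $0\le s\le a$. So $P_a\psi_0\ge\psi_a$, which is the claim.
\end{proof}

Let $vu$ and $vw$ be distinct edges of $T$ with the same length $a$. To \emph{fold} them is to identify $u$ with $w$, and the two edges with each other. The result is a marked tree $T^*$. Let $A$ and $B$ be the sets of marks in the components of $T-v$ containing $u$ and $w$ respectively. The fold reduces every distance between $A$ and $B$ by $2a$, and changes no other distance between marks.

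\begin{lemma}\label{lem:fold}
If $\Phi$ has increasing differences in every pair in $A\times B$, then $E(T^*,\Phi)\ge E(T,\Phi)$.
\end{lemma}

\begin{proof}
Root both trees at $v$. The states outside the two components have the same law in $T$ and $T^*$. Condition on them, say with $X_v=x$, so that $\Phi$ becomes a function of $(x_A,x_B)$ with increasing differences.

Let $N_A(y,\cdot)$ be the law of the states at the marks in $A$, given $X_u=y$. Define $N_B(z,\cdot)$ in the same way, given $X_w=z$. These kernels preserve increasing functions. Indeed, if $g$ is increasing in the states at all vertices of a branch, then integrating out a leaf given its parent leaves an increasing function of the remaining states, by (M). We repeat this until only $u$, or $w$, remains. Therefore
\[
\Psi(y,z)=\sum_{x_A,x_B}N_A(y,x_A)N_B(z,x_B)\Phi(x_A,x_B)
\]
has increasing differences. The conditional expectations of $\Phi$ in $T^*$ and in $T$ are the left and right sides of Lemma \ref{lem:two}.
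\end{proof}

The third lemma combines two classical devices: extension of Lipschitz maps by intersecting balls \cite{AP}, and Stallings's factorization of graph maps into folds \cite{Stallings}.

\begin{lemma}\label{lem:factor}
If $d_{T'}\le d_T$, then $T$ can be turned into a subdivision of $T'$ by finitely many folds, subdivisions, and additions or deletions of unmarked leaves.
\end{lemma}

\begin{proof}
Regard $T'$ as a metric space whose edges are intervals. The rule $\phi(\tau(i))=\tau'(i)$ gives a well-defined $1$-Lipschitz map from the marked vertices of $T$ to $T'$. We extend it to the other vertices one at a time. Given a new vertex $v$, consider for each vertex $u$ already treated the closed ball in $T'$ with center $\phi(u)$ and radius $\operatorname{dist}_T(u,v)$. Any two of these balls meet, because the distance between their centers is at most the sum of their radii. They are subtrees, and finitely many pairwise intersecting subtrees of a tree have a common point. Taking such a point as $\phi(v)$ keeps $\phi$ $1$-Lipschitz. When all vertices have been treated, subdivide $T'$ so that their images are vertices.

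Next let $uv$ be an edge of $T$ of length $a$, and suppose that $b=\operatorname{dist}_{T'}(\phi(u),\phi(v))$ is less than $a$. Insert vertices $m$ and $u^*$ in this edge at distances $(a-b)/2$ and $a-b$ from $u$, taking $u^*=v$ if $b=0$. Fold $mu$ with $mu^*$, and delete $m$, which is now an unmarked leaf. This shortens the edge to length $b$. If $b=0$ it collapses the edge, whose endpoints have the same image. Do this for every such edge. Then subdivide each edge $uv$ to match the path from $\phi(u)$ to $\phi(v)$, and extend $\phi$ accordingly. Now $\phi$ respects the marks and maps every edge onto an edge of the same length.

If two edges at a common vertex have the same image, fold them. The map $\phi$ descends to the folded tree, which has one edge fewer. When no such fold remains, $\phi$ sends paths without backtracking to paths without backtracking. Since $T'$ is a tree, $\phi$ is then injective. Its image is a subtree containing all the marks, and the rest of $T'$ is obtained by successively adding unmarked leaves.
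\end{proof}

\begin{proof}[Proof of Theorem \ref{ThE}]
Follow the sequence of trees in Lemma \ref{lem:factor}. The distances between marks start at $d_T$, end at $d_{T'}$, and never increase. So any pair $(i,j)$ that is brought closer by one of the folds has $d_{T'}(i,j)<d_T(i,j)$. Thus Lemma \ref{lem:fold} applies to every fold. The other operations leave the expectation unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThB}]
Fix a party. Reversing the order on a state space preserves admissibility, so we may assume that every $b_i$ is increasing in every factor. Put $I_c=H_c\times L$. For $i\in I_c$, let the variable $x^c_i$ stand for the state of factor $c$ in slot $i$. By (b), the party's probability $f_l$ of winning election $l$ is an increasing function of the variables belonging to that election.

Let $\tilde\varphi(p_1,\dots,p_n)$ be the expectation of $\varphi$ for independent Bernoulli variables with means $p_l$. It is affine in each $p_l$, and supermodularity gives $\partial_k\partial_l\tilde\varphi\ge0$ on $[0,1]^n$ for $k\ne l$. Now $\E\,\varphi(W_1,\dots,W_n)$ is the expectation of $\Phi=\tilde\varphi(f_1,\dots,f_n)$ at $x_i^c=X^c(t_i)$. The mixed difference of $\Phi$ in a variable of election $k$ and a variable of election $l\ne k$ is $\partial_k\partial_l\tilde\varphi$ times the increments of $f_k$ and $f_l$. So $\Phi$ has increasing differences in any two variables from different elections.

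The factors are independent. It is therefore enough to change the dates from $t$ to $t'$ for one factor $c$, with the variables of all other factors frozen. Since $t'$ is tighter, only lags between different elections change, and they decrease.

If $c$ is persistent, let $T$ be the path whose vertices are the distinct dates $t_i$, $i\in I_c$, with their natural distances and marks. Define $T'$ in the same way from $t'$. Then $d_T=d_c$ and $d_{T'}=d'_c$, and Theorem \ref{ThE} gives the required inequality.

If $c$ is memoryless, let $T$ be a star with an unmarked center, one leaf for each distinct date, and all edges of length $R$. Define $T'$ likewise. Then $d_T=2Rd_c$ and $d_{T'}=2Rd'_c$, so Theorem \ref{ThE} applies again. As $R\to\infty$ the states at the leaves converge in law to independent draws from the stationary law, by irreducibility. The inequality passes to the limit.
\end{proof}

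This proof treats each factor separately. It therefore remains valid if each factor is read according to a schedule of its own, a remark we use below.

\begin{proof}[Proof of Theorem \ref{ThC}]
In all the examples, voters support only one party $s$, and no other party ever wins.

(i) Choose a factor $c$ and slots $i,j$ that violate the definition of ``tighter''. Base every factor on the chain on $\{0<1\}$ with both rates equal to $1/2$. Let the voters in $H_c$ vote when $X^c=1$ and abstain otherwise, and let all other voters abstain. The probability that both $i$ and $j$ produce votes is $\gamma(d_c(i,j))$, where $\gamma(d)=(1+e^{-d})/4$ if $c$ is persistent and $\gamma(d)=(2-d)/4$ if $c$ is memoryless. The probability that neither does is the same. In both cases $\gamma$ is strictly decreasing.

If $d'_c(i,j)>d_c(i,j)$, let $s$ lose an election exactly when it contains one of the slots $i,j$ and that slot is an abstention. The sweep probability is $\gamma(d_c(i,j))$, and it strictly falls. Otherwise $i$ and $j$ belong to one election and $d'_c(i,j)<d_c(i,j)$. Let $s$ lose that election exactly when both slots are abstentions, and always win the others. The sweep probability is $1-\gamma(d_c(i,j))$, and again it strictly falls.

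(ii) Suppose that tightening never lowers the sweep probability in a polarized society driven by $X$. We deduce (R) and (M).

Take two groups of voters, each indexed by $\Omega$, and let voter $z$ vote exactly when the state is $\ge z$. Given an increasing $f:\Omega^2\to[0,1]$, let $s$ win with probability $\max\{f(z,w):z\in U,\ w\in V\}$, where $U,V$ are the turnouts of the two groups and $\max\emptyset=0$. This rule satisfies (b). If the groups vote on dates $a_1,a_2$, the win probability is $f(X(a_1),X(a_2))$. So every such $f$ is available in each election.

The single-date schedules $(0,a)$ and $(a,0)$ for two elections are each tighter than the other. Hence $\mu(fP_ag)=\mu(gP_af)$ for all increasing $f,g:\Omega\to[0,1]$. These functions span $\R^\Omega$, so (R) holds.

Now fix $a\ge0$, an increasing $g:\Omega\to[0,1]$, and states $x_0<y$ with $y$ covering $x_0$. Put $\bar g=P_ag$ and
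\[
f(x,z)=\frac{\mathbf 1\{x=x_0,\ z\ge y\}+|\{w:w\le x\}|}{|\Omega|+1},
\]
which is increasing and takes values in $[0,1]$. Let the first election use $f$, with dates $(0,-\varepsilon)$ under $t$ and $(0,\varepsilon)$ under $t'$. Let the second use $g$, on date $\varepsilon+a$ under both schedules. Then $t'$ is tighter than $t$. Conditioning on $X(0)$ and using (R), we see that the gain in sweep probability is
\[
\sum_x\mu(x)\operatorname{Cov}_{P_\varepsilon(x,\cdot)}\big(f(x,\cdot),\bar g\big)
=\frac{\mu(x_0)}{|\Omega|+1}\operatorname{Cov}_{P_\varepsilon(x_0,\cdot)}\big(\mathbf 1\{\cdot\ge y\},\bar g\big).
\]
This is nonnegative. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives
\[
0\le\sum_{z\ge y}q(x_0,z)\big(\bar g(z)-\bar g(x_0)\big)=q(x_0,y)\big(\bar g(y)-\bar g(x_0)\big).
\]
Thus $P_ag$ increases along every cover relation, which proves (M).
\end{proof}

We turn to the size of the effect. In the next theorem $\Omega$ is any finite set and $\mu$ is a strictly positive probability measure on it. We write $\langle u,v\rangle=\sum_x\mu(x)u(x)v(x)$, and $F^*$ for the adjoint of a matrix $F$ in this inner product.

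\begin{alphatheorem}\label{ThF}
Let $Q_1,\dots,Q_{n-1}$ be Markov generators reversible with respect to $\mu$. Let $F_1,\dots,F_n$ be matrices with nonnegative entries such that $F_l1\le1$ and $F_l^*1\le1$. Put
\[
G(\theta)=\langle1,F_1e^{\theta Q_1}F_2\cdots e^{\theta Q_{n-1}}F_n1\rangle.
\]
Then $G(\theta)^{1/\theta}$ is increasing in $\theta>0$.
\end{alphatheorem}

\begin{proof}
Replacing $F_l$ by $(1-\varepsilon)F_l+\varepsilon\,\mathrm{Id}$, and letting $\varepsilon\downarrow0$ at the end, we may assume that $F_l$ and $F_l^*$ preserve strict positivity. Fix $\theta$ and write $G=G(\theta)$.

Cut the product of matrices at any place, possibly inside an exponential. Let $v$ be the right part applied to $1$, and let $u$ be the adjoint of the left part applied to $1$. Then $u,v>0$ and $\langle u,v\rangle=G$. We follow the quantity
\[
\Lambda=\langle uv,\log(v/u)\rangle
\]
as the cut moves from left to right. At the start $u=1$, and Jensen's inequality gives $\Lambda\ge G\log G$. At the end $v=1$, and likewise $\Lambda\le-G\log G$. So the total change in $\Lambda$ is at most $-2G\log G$.

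When the cut passes $F=F_l$, a pair of the form $(u,Fv)$ becomes $(F^*u,v)$. The change in $\Lambda$ is
\[
\sum_{x,y}\mu(x)u(x)F(x,y)v(y)\left[\log\frac{v(y)}{Fv(x)}+\log\frac{u(x)}{F^*u(y)}\right].
\]
Since $\log z\ge1-1/z$, this is at least
\[
\big(G-\langle u\,Fv,F1\rangle\big)+\big(G-\langle v\,F^*u,F^*1\rangle\big)\ge0.
\]

While the cut moves through $e^{\theta Q_l}$, which takes time $\theta$, we have $\dot u=Q_lu$ and $\dot v=-Q_lv$. The number $e_l=\langle u,Q_lv\rangle$ stays constant during this time, and the product rule gives $G'(\theta)=\sum_le_l$. Writing $q_l$ for the rates of $Q_l$, reversibility gives
\begin{align*}
\dot\Lambda+2e_l&=\langle vQ_lu-uQ_lv,\log(v/u)\rangle\\
&=\frac12\sum_{x\ne y}\mu(x)q_l(x,y)\big[v(x)u(y)-u(x)v(y)\big]\log\frac{v(x)u(y)}{u(x)v(y)}\;\ge\;0.
\end{align*}
So the change in $\Lambda$ during this time is at least $-2\theta e_l$.

Adding up the changes, we get $-2\theta G'(\theta)\le-2G\log G$. This says that the derivative of $\theta^{-1}\log G(\theta)$ is nonnegative.
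\end{proof}

\begin{proof}[Proof of Theorem \ref{ThD}]
Theorem \ref{ThB} gives $S\le S'$. We must show that $S\ge(S')^\kappa$.

Suppose first that $L$ itself is a $K$-series, listed as $1,\dots,n$. For a persistent factor $c$, let $g_{c,l}>0$ be the gap under $t'$ between the last date of election $l$ and the first date of election $l+1$, among the voters in $H_c$. Give this factor a schedule of its own by translating the elections of $t'$ so that these gaps become $\theta g_{c,l}$. Read the memoryless factors according to $t'$. Let $G(\theta)$ be the party's resulting sweep probability, so that $G(1)=S'$.

We claim that, for each factor, $t$ is tighter than the schedule with $\theta=K$. For a memoryless factor, $d'_c\le d_c\le Kd'_c$ forces $d_c=d'_c$. For a persistent factor, lags within an election agree. Join slots $i,j$ in elections $k<l$ by passing through the last slot of $k$, the first and last slots of each intermediate election, and the first slot of $l$. Here ``first'' and ``last'' refer to $t'$ and $H_c$. A step within an election has the same length in both schedules. A step across the $m$-th gap has length at most $Kg_{c,m}$ under $t$, and exactly $Kg_{c,m}$ in the stretched schedule. The stretched lag from $i$ to $j$ is the sum of its steps, so the triangle inequality proves the claim. By the remark after the proof of Theorem \ref{ThB}, we get $S\ge G(K)$.

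Let $(\Omega,\mu)$ be the product of the state spaces and stationary laws of the persistent factors. Put $Q_l=\sum_cg_{c,l}Q^c$, where the generator $Q^c$ of factor $c$ acts on its own coordinate. Let $Y_l\in\Omega$ record the state of each persistent factor on its first date in election $l$, and let $Z_l$ record the state on its last date. With $f_l$ as in the proof of Theorem \ref{ThB}, put
\[
F_l(x,y)=\E\big[f_l\,\mathbf 1\{Z_l=y\}\mid Y_l=x\big].
\]
This matrix does not depend on $\theta$. It is bounded entrywise by the transition matrix from $Y_l$ to $Z_l$, which is stochastic and self-adjoint. So $F_l1\le1$ and $F_l^*1\le1$. No draw of a memoryless factor is shared by two elections. The Markov property and the independence of the factors now show that $G(\theta)$ is the expression in Theorem \ref{ThF}. Hence
\[
S\ge G(K)\ge G(1)^K=(S')^K.
\]

In general, let $S_j$ and $S'_j$ be the party's probabilities of winning all of $M_j$ under $t$ and $t'$. Form a schedule $t^R$ from $t$ by postponing the elections in $M_j$ by $jR$. For large $R$, the schedule $t$ is tighter than $t^R$. As $R\to\infty$, the sweep probability under $t^R$ tends to $\prod_jS_j$, by stationarity and irreducibility. Theorem \ref{ThB} and the previous case give
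\[
S\ge\prod_jS_j\ge\prod_j(S'_j)^{K_j}\ge(S')^\kappa.
\]

For sharpness, take one voter and one persistent factor, which jumps from $1$ to $0$ at rate $1$ and back at rate $\beta$. The voter turns out in state $1$, and her party wins exactly the elections in which she does. Put $p=\beta/(1+\beta)$ and $a=\log(1/\sigma)$. Let each $M_j$ consist of $N+1$ elections, indexed by $k=0,\dots,N$, with dates $ka/N$ under $t'$ and $jR+K_jka/N$ under $t$. The hypotheses hold for large $R$, and
\[
S'=p\,P_{a/N}(1,1)^N,\qquad \lim_{R\to\infty}S=\prod_j p\,P_{K_ja/N}(1,1)^N.
\]
As $N\to\infty$ these tend to $p\sigma$ and $p^r\sigma^\kappa$. Finally let $\beta\to\infty$.
\end{proof}

\section{Discussion}

\subsection{Dependent Voter Turnout}\label{sec:turnout}

Two families of admissible chains supply many examples. In the first, $\Omega$ is totally ordered, and at rate $\lambda$ the state is redrawn from a strictly positive law $\mu$. Here $P_af=e^{-\lambda a}f+(1-e^{-\lambda a})\mu(f)$, and (R), (M), (J) are immediate. The state may be one voter's motivation, or the morale of a whole party.

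In the second, $\Omega=\{0,1\}^V$ and $\mu$ is strictly positive with $\mu(x\vee y)\mu(x\wedge y)\ge\mu(x)\mu(y)$. Each coordinate is resampled, at a rate of its own, from its conditional law given the others. Conditions (R) and (J) are clear. The conditional probability of a $1$ increases with the other coordinates, so two copies run with the same randomness stay ordered, which gives (M). This family includes logit revision in binary coordination games on networks \cite{Blume}. Accordingly, Theorem \ref{ThE} for two marks, whose distance is reduced from $R\to\infty$ to $0$, recovers the FKG inequality \cite{FKG} for $\mu$. In the same way the inequality of \cite{DS} recovers that of Harris \cite{Harris60}.

With any number of parties, the supporters of each may interact through such networks and share such shocks. Memoryless shocks of this kind are instances of the \emph{ex post} moves of nature that \cite[Section 3.1]{DS} leaves untreated. With two parties the model allows more, since the two orders on actions are opposite. Any factor that moves voters toward one party moves them away from the other, so it may reach the whole electorate. Voters may then switch sides, and may split their tickets, since $b_{(h,l)}$ can depend on $l$.

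The model has limits. It is stationary, so it has no built-in midterm penalty. It also excludes a shock, such as bad weather, that lowers the turnout of rival parties together, because such a shock is not consistently good or bad for either.

\subsection{Earlier Comparison Inequalities}\label{sec:earlier}

The partition inequality of \cite{DS} appears, for increasing functions, in the work of Dubey, Sahi and Wang \cite{DSW}. For independent coins, passing from products to supermodular functions is a standard step (see \cite{MS} for the supermodular order). The substance of Theorem \ref{ThB} lies in the dependence it allows and the changes of schedule it covers.

Theorem \ref{ThE} is modeled on the Gaussian inequalities of Slepian \cite{Slepian} and Kahane \cite{Kahane}. For monotone Markov processes, the decay of dependence with the lag or the speed of the chain, and related comparisons of two chains, have been studied extensively \cite{FHJ,BR,HP,KM}, also on partially ordered spaces \cite{DaSz,KW}. Ansari and Ritter \cite{AR} compare real-valued Markov fields on a common tree, edge by edge. These results keep the order of the observations, or the tree, fixed. Benjamini and Peres \cite{BP} compare a tree with a path, for the event that a reversible chain stays in one set. A single fold of the line also resembles the reflection inequalities for ferromagnets \cite{MMS}. What is new in Theorem \ref{ThE}, to our knowledge, is that it allows every contraction between two marked trees, and asks nothing of $\Phi$ on pairs whose distance is kept. The first feature lets us reorder and interleave elections. The second lets a staggered election use an arbitrary monotone rule.

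For $n=2$ and diagonal $F_l$, Theorem \ref{ThF} follows by a limit from Sa\u{g}lam's solution of the Blakley--Dixon conjecture \cite[Theorem 1.3]{Saglam}. His proof also combines forward and backward entropies. We need the version with many observations and with non-diagonal $F_l$. For independent coins, Finner's inequality \cite{Finner} together with \cite{DS} already gives $S'\le S^{1/k}$ when no voter faces more than $k$ elections on one date. The contribution of Theorem \ref{ThD} is the case of persistent factors.

\subsection{Electoral Systems}\label{sec:systems}

Our conditions on the rules are those of \cite{DS}. They hold, for example, when winning means taking a strict majority of first-past-the-post seats, with ties in the districts broken independently and uniformly. With three parties, merely taking the largest number of seats can violate (b), since a vote for one rival may take a seat from another.

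Ranked ballots remain outside Theorem \ref{ThB}, but an upper bound still holds for them. Allow arbitrary ballots, behavior and rules, and assume only that the persistent factors are stationary reversible chains. Hold each election on a single date, and let $t'=t/K$ with $K\ge1$. Apply Theorem \ref{ThF} with one diagonal matrix for each distinct date, whose entries give the party's probability of winning all the elections on that date, given the persistent factors. The result is again $S'\le S^{1/K}$.

\subsection{US and Indian Elections}\label{sec:countries}

Consider presidential elections in years $0$ and $4$ and a midterm in year $2$, in a polarized society. Moving the midterm toward year $0$ steadily raises each party's chance of winning both it and the first presidential election, by Theorem \ref{ThA}. There is no such guarantee for all three elections. The schedule $(0,0,4)$ is coarser than $(0,2,4)$, but it is not tighter once some factor is persistent, and Theorem \ref{ThC} shows that it can make a sweep strictly less likely.

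Indian elections are often polled in phases. Suppose that each election spans at most $\ell$ days, and that any two are separated by more than $\ell$ days. Move them all into one window of length $\ell$, with each keeping its own pattern of phases. Intervals within an election are unchanged, while intervals between elections fall from more than $\ell$ to at most $\ell$. The new schedule is therefore tighter, whichever voters the factors reach and however the phases interleave. In a polarized society, Theorem \ref{ThB} then makes every party more likely to win any specified set of these elections. This does not require any voter to cast two ballots on the same day.

\end{document}
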